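# Global Evaluation over Public Links in Swarm Learning with Heterogeneous Data: Minimax Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Swarm learning ranks models on validation data that are spread across devices and reused throughout training. Without a server, the messages behind a ranking can be overheard and can shape later models. This paper determines what that costs. We consider $K$ devices that hold $n$ validation samples each and evaluate $k$ adaptively generated models under a bounded loss. The devices form $J$ equal cells that pool data privately, all messages between cells are public, and no local distribution exceeds $h$ times the average distribution. For $2\le k\le n$ and a worst-case, computationally unbounded model generator, the minimax error of both scoring the models and tracking the global best is
$$\sqrt{\frac{\min\{k,\sqrt{hk},J\}}{nK}}$$
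up to polylogarithmic factors in $nK$. The lower bound holds for every $k\ge2$ and every interactive protocol, with no bandwidth or privacy constraint. In the range $k\le n$, a server therefore keeps the precision of all $nK$ samples. A serverless swarm loses a factor $k^{1/4}$ with identically distributed data and $k^{1/2}$ with unrestricted heterogeneity, until its precision falls to that of a single device.

**Index Terms:** Distributed swarm learning, heterogeneous data, global evaluation, adaptive data analysis, minimax lower bound.

## I. Introduction

Edge devices that learn together must also decide together which of their models is best. The validation data for this decision are scattered over the network, differ between devices, and are reused in every round. A server can pool these data and keep its computations to itself. Wireless devices without a server must exchange messages about their data, and whoever builds the next model may hear them.

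Distributed swarm learning (DSL) depends on this decision, because it steers all devices toward a global best model identified on a shared scoring set [1]. Yao et al. [2] removed the shared set. In their consensus-based method, CD-DSL, each device scores its neighbors' models on local validation data, turns the scores into Gibbs mixing weights, and relies on flooding for an approximate global best. Their analysis concerns the optimization dynamics. It leaves open the statistical question behind the design: how much of a server's ability to evaluate models can a swarm recover, and how does heterogeneity change the answer?

For models fixed in advance, averaging the local scores loses nothing. The difficulty is that later models depend on earlier scores, which is the subject of adaptive data analysis. With $N$ samples in one place, noise addition scores $k$ adaptive models with error $\tilde O(k^{1/4}/\sqrt N)$ [3], [4]. Error $\Omega(\sqrt k/N)$ is unavoidable for $k\le N^2$ [5], [6]. The $k^{1/4}$ rate is known to be nearly necessary for mechanisms that are also accurate on their sample [7], and removing that restriction was posed as an open problem in [8]. Whether one holder can instead reach $\tilde O(1/\sqrt N+\sqrt k/N)$ is taken up in [9]. Tracking only the best model is the leaderboard problem [10], [11].

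These works concern a single holder of the data. Lower bounds for distributed estimation do treat many holders, but they impose local privacy [12], [13] or limited bandwidth [14]. Here neither is imposed, and devices may say whatever they like. They are limited only because what they reveal can be used to build a misleading model. Our contributions are as follows.

1. We prove a lower bound for all interactive protocols over public links, even if they only track the global best (Theorem 1). It shows that the $k^{1/4}$ barrier holds without any sample-accuracy assumption once the data lie in at least $\sqrt k$ cells, and that heterogeneity raises it as far as $k^{1/2}$.

2. We give a public global evaluation (PGE) protocol that matches the bound up to logarithmic factors when $k\le n$ (Theorem 2). Each device originates at most one scalar per model.

3. We derive the effective validation size of a swarm for $k\le n$, and the lowest temperature at which global Gibbs weights can be computed (Corollaries 1 and 2).

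One mode of PGE uses the single-holder rate asked for in [9]. We prove it in the form we need and do not count it among the contributions.

*Notations:* For a distribution $P$ and a function $\phi$, $P\phi$ is the expectation of $\phi$. The symbols $\mathrm{TV}$, $\mathrm{KL}$, $H$ and $I$ denote total variation, relative entropy, entropy and mutual information, in nats. The letters $c_1,C_1,\dots$ denote positive absolute constants. We write
$$\Lambda=\ln(2nK),\qquad \kappa=\min\{k,\sqrt{hk},J\}.$$

## II. PGE: Public Global Evaluation for Swarm Learning

### A. Problem Formulation

Consider $K$ devices on a strongly connected network. Device $i$ holds $n$ independent validation samples from an unknown distribution $P_i$ on a finite set $\mathcal Z$. Different devices hold independent samples. We identify a model with its loss function $\phi:\mathcal Z\to[0,1]$. Its global risk is
$$F(\phi)=\bar P\phi,\qquad \bar P=\frac1K\sum_{i=1}^KP_i. \tag{1}$$

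**Assumption 1 (Heterogeneity index).** For a known $h\in[1,K]$, we have $P_i(z)\le h\bar P(z)$ for all $i$ and $z$.

The case $h=1$ is IID data, and $h=K$ imposes no restriction. A population of $h$ equally large classes of devices with disjoint supports, identical within each class, has index $h$.

**Assumption 2 (Public links).** The devices form $J$ cells of $K/J$ devices. A cell may pool its data and keep its state hidden. Each message is a finite bit string, computed by one cell from its data, its own coins and the public history. The message is appended to that history, which also determines who speaks next. Cells share no secret randomness.

The case $J=1$ is a server, and $J=K$ is a fully decentralized swarm.

In step $t=1,\dots,k$, a *generator* announces a model $\phi_t$. The cells then exchange any finite number of messages and produce a public output. The generator may be randomized and computationally unbounded. It may know the $P_i$ and see the public history, but it has no other access to the validation data. We study two tasks.

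- *Scoring:* output numbers $a_t$ such that, with probability at least $2/3$, $|a_t-F(\phi_t)|\le\varepsilon$ for all $t$.
- *Global best:* output one of $\phi_1,\dots,\phi_t$ such that, for each $t$ separately and with probability at least $2/3$, its risk is at most $\min_{r\le t}F(\phi_r)+\varepsilon$.

Let $\varepsilon_{\rm score}$ and $\varepsilon_{\rm best}$ be the infimal errors that a protocol can guarantee for all admissible distributions and generators, in the worst case over $\mathcal Z$. Selecting the lowest score gives $\varepsilon_{\rm best}\le2\varepsilon_{\rm score}$.

We use the standard rectangle property of public protocols [15]. If party $g$ has input $x_g$, then a history $\pi$ has probability
$$r_0(\pi)\prod_g r_g(\pi,x_g), \tag{2}$$
where $r_0$ collects the moves of the generator and the other factors depend only on the protocol. In particular, independent inputs remain independent given the history.

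### B. Fresh and Perturbed Scores

PGE has three modes. In the *fresh* mode, each device divides its data into $k$ blocks of $\lfloor n/k\rfloor$ samples and publishes the mean of $\phi_t$ on block $t$.

In the *perturbed* mode, each device publishes the mean of $\phi_t$ on all its samples, plus independent Gaussian noise of variance $\sqrt{hk}/n$. In both modes, published numbers are rounded to multiples of $1/(nK)$.

### C. Reusable Scores Within a Cell

In the *reusable* mode, each cell protects its own data and publishes a score for its own average distribution. Put $m=\lceil\log_2k\rceil+2$. Each device contributes $\lfloor n/(m+1)\rfloor$ rows of $m+1$ samples to a table $(z_{r,j})$. The table has $s$ rows and columns $j=0,\dots,m$. Let $\hat P_j$ be the empirical distribution of column $j$.

The cell keeps functions $g_1,\dots,g_m$ on $\mathcal Z$, initially zero. With $\psi(x)=\max\{-6,\min\{x,6\}\}$, define
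$$d_j(\phi)=\hat P_j\phi-\hat P_{j-1}\phi-\hat P_0[\psi(g_j)\phi],$$
$$A(\phi)=\hat P_0\Big[\Big(1+\sum_{j=1}^m\psi(g_j)\Big)\phi\Big]=\hat P_m\phi-\sum_{j=1}^md_j(\phi). \tag{3}$$
The cell adjusts $g_j$ until $d_j(\phi)$ is small. Then $A(\phi)$, which reads only column $0$, is close to the mean on column $m$. The check-and-update pattern comes from private multiplicative weights [16] and the reusable holdout [17]. The parameters are
$$\beta=\frac1{12J},\qquad \Gamma=k(m+3),\qquad \ell=\Big\lceil5\ln\frac{8m\Gamma(s+3)}{\beta}\Big\rceil,$$
$$\sigma=\frac{28\ell^2\sqrt\Gamma}{s},\qquad \eta=14\sqrt{\ell/s}+\sigma\sqrt\ell. \tag{4}$$

### D. Algorithm Implementation

Algorithm 1 combines the three modes for $2\le k\le n$. The reusable mode is chosen only if $k\ge6$, which ensures $m+1\le n$. Every $\xi$ is a fresh $\mathcal N(0,\sigma^2)$ variable.

**Algorithm 1: PGE**

*Initialization:* If $\kappa=k$ or $k\le5$, use the fresh mode. Otherwise use the perturbed mode if $\kappa=\sqrt{hk}$, and the reusable mode if not.

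For each step $t=1,\dots,k$:

1. In the fresh or perturbed mode, each device floods its number from Section II-B.
2. In the reusable mode, each cell proceeds as follows.
   - For $j=1,\dots,m$, compute $\tilde d=d_j(\phi_t)+\xi$. While $|\tilde d|>2\eta$, make the *level-$j$ update* $g_j\leftarrow g_j+\eta\,\mathrm{sign}(\tilde d)\phi_t$ and recompute $\tilde d$.
   - Flood $A(\phi_t)+m\xi$, clipped to $[0,1]$ and rounded to a multiple of $1/s$.
   - Immediately after its $(k+1)$-st update overall, the cell aborts and reports $0$ from then on.
3. Let $a_t$ be the average of the flooded numbers. Output $a_t$ and the model with the lowest score so far.

## III. Theoretical Analysis

We first prove the lower bound and then show that PGE attains it. Assumptions 1 and 2 hold throughout.

### A. Lower Bound

**Theorem 1 (Cost of public evaluation).** For all $n\ge1$ and $k\ge2$,
$$\varepsilon_{\rm best}\ge\frac{c_1}{\Lambda}\sqrt{\frac{\kappa}{nK}}. \tag{5}$$

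The generator in the proof submits *impostors*, which are models drawn from the public posterior of the best model. The validation data have limited entropy, so at some step the protocol must reveal almost nothing new. At that step it cannot tell an impostor from the true best model.

A server escapes this argument, because it can test for a rare event while revealing almost nothing when the event is absent. The next lemma shows that separate parties with individually weak evidence cannot do so. It is a variant of the distributed data-processing inequality of [14].

**Lemma 1.** Let $\mu=\bigotimes_g\mu_g$ and $\nu=\bigotimes_g\nu_g$ be laws of $X=(X_g)$ with $\mu_g/B\le\nu_g\le B\mu_g$ for all $g$. Let $M$ have a conditional law of the form $\prod_gr_g(M,X_g)$. Then its marginal laws satisfy
$$\mathrm{KL}(\mu_M\|\nu_M)\le\tfrac12B^3I_\mu(X;M).$$

*Proof.* Put $L_g=\mathbb E_\mu[(\nu_g/\mu_g)(X_g)\mid M]$. The product form gives $\nu_M/\mu_M=\prod_gL_g$. Also $L_g\ge1/B$ and $\mathbb E_\mu L_g=1$. Since $-\ln L\le 1-L+(L-1)^2/L$,
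$$\mathrm{KL}(\mu_M\|\nu_M)\le B\sum_g\mathbb E_\mu(L_g-1)^2.$$
We have $|L_g-1|\le B\,\mathrm{TV}(\mu_g(\cdot\mid M),\mu_g)$. Pinsker's inequality therefore bounds each summand by $B^2I_\mu(X_g;M)/2$. Finally, $\sum_gI_\mu(X_g;M)\le I_\mu(X;M)$ because the $X_g$ are independent. ∎

*Proof of Theorem 1.* Put $k'=(k-1)/(2^{38}\Lambda)$.

*Step 0: Few models.* Suppose $k'<1$. Let all samples be signs $b$ with mean $\delta_0$, or all with mean $-\delta_0$, where $\delta_0=1/(4\sqrt{nK})$. Submit the two models $(1\pm b)/2$, whose risks differ by $\delta_0$. The two laws of the data have relative entropy at most $1/6$, and hence total variation below $1/3$. No protocol picks the better model with probability $2/3$ in both cases, so $\varepsilon_{\rm best}\ge\delta_0$. Since $\kappa\le k=O(\Lambda)$, this gives (5). Assume $k'\ge1$ from now on.

*Step 1: The instance.* Put $h'=\max\{1,h/2\}$. Let $G$ be the largest power of two not exceeding $\min\{k',\sqrt{h'k'},J\}$. Let $q$ be the largest power of two not exceeding $\min\{h',G\}$. Then
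$$G^2/q\le2k',\qquad G\ge c_2\kappa/\Lambda. \tag{6}$$

Divide the cells as evenly as possible into $G$ groups. Each group has between $K/(2G)$ and $2K/G$ devices, and we treat it as one party. Divide the groups into $q$ classes of $G/q$ groups. Class $a$ then contains a fraction $\omega_a\ge1/(2q)$ of the devices. Set
$$p=\frac{120G}{q},\qquad d=qp=120G,\qquad \delta^2=\frac{G}{16nK\ln(200G)}.$$

Let $\mathcal Z=[q]\times[p]\times\{\pm1\}$, and draw $\boldsymbol\theta$ uniformly from $\{\pm1\}^{q\times p}$. A device of class $a$ gives the point $(a,j,b)$ probability $(1+\delta\theta_{aj}b)/(2p)$. The heterogeneity index is $1$ if $q=1$, and at most $2q\le h$ otherwise.

For sign arrays, write $\langle\mathbf w,\mathbf v\rangle=d^{-1}\sum_{a,j}w_{aj}v_{aj}$. Define the models
$$\phi_{\mathbf w}(a,j,b)=\frac12-\frac{w_{aj}b}{4q\omega_a}\in[0,1],\qquad\text{so that}\qquad F(\phi_{\mathbf w})=\frac12-\frac\delta4\langle\mathbf w,\boldsymbol\theta\rangle. \tag{7}$$
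The *baseline* is the constant model $\frac12-\frac\delta5$. Its risk corresponds to an overlap of $0.8$.

Suppose that a protocol tracks the global best with error $\delta/40$. We derive a contradiction, which proves (5) by (6).

*Step 2: Bounded likelihood ratios.* Let $X_g$ be the vector of the $2p$ sample counts of group $g$. Given $X_g$, the raw samples are uniformly arranged, whatever $\boldsymbol\theta$ is. The group can regenerate them with its own coins, so we take $X_g$ as its input.

Let $P_{g,\boldsymbol\theta}$ be the law of $X_g$, let $P_{g,0}$ be its law when $\delta=0$, and put $\lambda=P_{g,\boldsymbol\theta}/P_{g,0}$. If the group has $n_g$ samples, then $v=n_g\delta^2\le1/(8\ln(200G))<0.03$. Let $S$ be the sum of the signs $\theta_{aj}b$ over these samples. Then
$$\delta S-v\le\ln\lambda\le\delta S.$$
The mean of $\delta S$ is $v$ under $P_{g,\boldsymbol\theta}$ and $0$ under $P_{g,0}$. Hoeffding's inequality gives
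$$P_{g,\boldsymbol\theta}(\lambda>2)+P_{g,0}(\lambda<\tfrac12)\le2e^{-(\ln2-v)^2/(2v)}\le\frac1{100G}. \tag{8}$$

Let $\bar\lambda$ be $\lambda$ clipped to $[1/2,2]$, and let $Q_{g,\boldsymbol\theta}$ be the normalization of $\bar\lambda P_{g,0}$. By (8), $\mathbb E_{P_{g,0}}|\lambda-\bar\lambda|\le1/(100G)$. Hence
$$\mathrm{TV}(Q_{g,\boldsymbol\theta},P_{g,\boldsymbol\theta})\le\frac1{100G},\qquad\frac14\le\frac{Q_{g,\boldsymbol\theta}}{P_{g,0}}\le4. \tag{9}$$
From now on, draw the inputs from the laws $Q_{g,\boldsymbol\theta}$, and keep the risks (7). For every generator and every step, the protocol still succeeds with probability at least $2/3-0.01$.

*Step 3: Impostors.* Let $\Pi_t$ be the history after step $t$. Let $M_t$ consist of the messages and the output of step $t$.

In the *impostor run*, the generator first submits the baseline. At each step $t\ge2$, it draws $\mathbf w_t$ from the posterior of $\boldsymbol\theta$ given $\Pi_{t-1}$, using fresh coins, and submits $\phi_{\mathbf w_t}$. This generator never looks at $\boldsymbol\theta$.

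Each count takes at most $2nK$ values. By the chain rule and (6),
$$\sum_{t=2}^kI(X;M_t\mid\Pi_{t-1},\mathbf w_t,\boldsymbol\theta)\le H(X)\le2pG\Lambda\le\frac{480(k-1)}{2^{38}}.$$
Fix a step $t$ whose summand is at most $480/2^{38}$.

The impostor is usually far from $\boldsymbol\theta$. Indeed, (9) gives $I(\boldsymbol\theta;\mathbf w_t)\le I(\boldsymbol\theta;X)\le G\ln4$. If $\mathbf w_t$ were independent of $\boldsymbol\theta$, an overlap of at least $0.6$ would have probability at most $e^{-0.18d}$. Data processing for the indicator of this event yields
$$\Pr[\langle\mathbf w_t,\boldsymbol\theta\rangle\ge0.6]\le\frac{G\ln4+\ln2}{0.18d}<0.1. \tag{10}$$

*Step 4: The true model looks like an impostor.* The *genuine run* agrees with the impostor run before step $t$ and then submits $\mathbf w_t=\boldsymbol\theta$. The pair $(\Pi_{t-1},\mathbf w_t)$ has the same law in both runs.

By (2), given $\Pi_{t-1}=\pi$ and $\boldsymbol\theta=\mathbf v$, the inputs are independent, with laws
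$$\mu_g^{\mathbf v}(x)\propto r_g(\pi,x)\,Q_{g,\mathbf v}(x).$$
By (9), the unnormalized laws for two values of $\mathbf v$ are within a factor $16$ of each other. The normalized laws are therefore within a factor $256$.

Given $\pi$, the submitted array $\mathbf w$ and the inputs, the law of $M_t$ has product form and is the same in both runs. Write $\mathcal Q(\pi,\mathbf w,\mathbf v)$ for the law of $M_t$ when the inputs have law $\bigotimes_g\mu_g^{\mathbf v}$.

Given $(\pi,\mathbf w)$, the genuine run produces $\mathcal Q(\pi,\mathbf w,\mathbf w)$. The impostor run produces the posterior average of $\mathcal Q(\pi,\mathbf w,\boldsymbol\theta)$. By convexity and Lemma 1 with $B=256$, the relative entropy of $\Pi_t$ in the impostor run with respect to the genuine run is at most
$$\mathbb E\,\mathrm{KL}\big(\mathcal Q(\Pi_{t-1},\mathbf w_t,\boldsymbol\theta)\,\big\|\,\mathcal Q(\Pi_{t-1},\mathbf w_t,\mathbf w_t)\big)\le2^{23}I(X;M_t\mid\Pi_{t-1},\mathbf w_t,\boldsymbol\theta)<0.02.$$
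Here the expectation and the information refer to the impostor run. By Pinsker's inequality, the two laws of $\Pi_t$ are within $0.1$ in total variation.

*Step 5: Contradiction.* Let $\mathcal E$ be the event that the output at step $t$ is a model $\phi_{\mathbf u}$ with $\langle\mathbf u,\mathbf w_t\rangle\ge0.9$. This event is determined by $\Pi_t$.

In the genuine run, success implies $\mathcal E$ by (7). Hence $\mathcal E$ has probability at least $2/3-0.01$.

In the impostor run, a successful output $\phi_{\mathbf u}$ must be within $\delta/40$ of the baseline or better, so $\langle\mathbf u,\boldsymbol\theta\rangle\ge0.7$. Together with $\mathcal E$ and the triangle inequality for Hamming distance, this gives $\langle\mathbf w_t,\boldsymbol\theta\rangle\ge0.6$. By (10), $\mathcal E$ has probability at most $1/3+0.01+0.1$.

These probabilities differ by more than $0.2$, contradicting Step 4. ∎

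### B. Matching Upper Bound

**Theorem 2 (Accuracy of PGE).** For $2\le k\le n$, with probability at least $2/3$, Algorithm 1 satisfies
$$\max_{t\le k}|a_t-F(\phi_t)|\le C_1\Lambda^5\sqrt{\frac{\kappa}{nK}}. \tag{11}$$

We treat the perturbed and reusable modes in two lemmas. The first uses the worst-query argument of [4] and the posterior viewpoint of [18]. Its additional ingredient is that the leaks of different devices are uncorrelated. For IID data, the resulting gain resembles privacy amplification by shuffling [19].

**Lemma 2.** In the perturbed mode,
$$\mathbb E\max_t|a_t-F(\phi_t)|\le\big(\sqrt2+\sqrt{2\ln(2k)}\big)\frac{(hk)^{1/4}}{\sqrt{nK}}+\frac1{nK}.$$

*Proof.* Rounding accounts for the last term. Give the generator the unrounded numbers, and let $\Pi$ be the resulting history. Property (2) holds for its density, with the devices as parties. Put
$$\sigma_0^2=\frac{\sqrt{hk}}n,\qquad \rho=\frac{k}{n^2\sigma_0^2}\le1.$$

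Let $Z_i$ be the first sample of device $i$. When $P_i(z)>0$, put $L_i(z)=\Pr[Z_i=z\mid\Pi]/P_i(z)$, and otherwise put $L_i(z)=1$. Then $\mathbb EL_i(z)=1$. Conditional independence gives $\mathbb E[L_i(z)L_j(z)]=1$ for $i\ne j$.

Changing one sample shifts $k$ Gaussian means by at most $1/n$ each. The likelihood ratio of the two laws of $\Pi$ therefore has second moment at most $e^\rho$. The variance of $L_i(z)$ is the $\chi^2$-divergence of the law of $\Pi$ given $Z_i=z$ from its unconditional law. Joint convexity of $\chi^2$ thus gives $\mathrm{Var}\,L_i(z)\le e^\rho-1\le2\rho$.

Assumption 1 implies $\sum_iP_i(z)^2\le hK\bar P(z)^2$. Hence
$$\mathbb E\sum_z\Big|\frac1K\sum_iP_i(z)(L_i(z)-1)\Big|\le\sum_z\frac1K\sqrt{2\rho\sum_iP_i(z)^2}\le\sqrt{\frac{2\rho h}{K}}. \tag{12}$$

Let $\hat F$ be the pooled empirical risk. Let $\phi^*$ be the model with the largest error and $\varsigma$ the sign of that error. Both are determined by $\Pi$ and the $P_i$. The samples of a device are exchangeable given $\Pi$, so (12) bounds $\mathbb E[\varsigma(\hat F(\phi^*)-F(\phi^*))]$.

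The remaining error is at most $\max_t|a_t-\hat F(\phi_t)|$. Each of these differences is $\mathcal N(0,\sigma_0^2/K)$, so the maximum has mean at most $\sigma_0\sqrt{2\ln(2k)/K}$. Substituting $\sigma_0$ and $\rho$ completes the proof. ∎

**Lemma 3.** In the reusable mode, fix a cell and let $P$ be the average distribution of its devices. With probability at least $1-4\beta$, every number that it floods is within $5m\eta$ of the corresponding $P\phi_t$.

*Proof.* Condition on the generator's coins and on the data and coins of all other cells. The cell makes at most $\Gamma$ noisy evaluations, and we draw their noise variables in advance. With probability at least $1-\beta$, they all satisfy $|\xi|\le\eta$.

Call each answer released before any abort a level-$0$ event. Call each level-$j$ update a level-$j$ event. Let $N_j$ count the events at level $j$, and put $R_j=\sum_{l\ge j}N_l$. We show that $R_j$ decays geometrically.

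*Step 1: Updates raise a potential.* Let $\Psi(x)=\int_0^x\psi$, and put
$$\Phi_j=(\hat P_j-\hat P_{j-1})g_j-\hat P_0\Psi(g_j).$$
When $|\xi|\le\eta$, an update of sign $\varsigma$ has $\varsigma d_j(\phi)\ge\eta$. Since $\psi$ is $1$-Lipschitz, the update raises $\Phi_j$ by at least $\varsigma\eta\,d_j(\phi)-\eta^2/2\ge\eta^2/2$. At the end of the run,
$$\Phi_j\ge N_j\eta^2/2. \tag{13}$$

*Step 2: Short logs cannot overfit.* This is a description-length argument, as in [10], [17]. The *log from level $j$* lists the events at levels $\ge j$. Each entry gives a position among the evaluations and a sign or released value. There are at most $(\Gamma(s+3))^R$ logs with $R$ entries.

An evaluation at level $l$ reads only columns with index at most $l$. Hence the whole run can be replayed from the noise, columns $0,\dots,j-1$, and the log from level $j$.

Fix $j\ge1$ and a candidate log from level $j-1$ with $R\ge1$ entries. Let $f=\psi(g_j)$ for the final $g_j$ of its replay, taking $f=0$ if the log is inconsistent. Then $f$ is independent of columns $j-1$ and $j$. Given $f$, the variables $\Delta_r=f(z_{r,j})-f(z_{r,j-1})$ are independent and symmetric. Therefore
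$$\mathbb E\exp\Big(\sum_r\frac{\Delta_r}{12}-\sum_r\frac{\Delta_r^2}{288}\Big)\le1.$$
Except with probability $e^{-R\ell}$, it follows that
$$(\hat P_j-\hat P_{j-1})f\le\tfrac1{12}(\hat P_j+\hat P_{j-1})f^2+12R\ell/s.$$
By (4), a union bound over all $j$, $R$ and logs costs at most $\beta$. Apply the inequality to the actual logs, and use $\Psi(g_j)=f^2/2+6|g_j-f|$. We obtain
$$(\hat P_j-\hat P_{j-1})g_j\le\tfrac16(\hat P_j+\hat P_{j-1})\Psi(g_j)+12R_{j-1}\ell/s. \tag{14}$$
If $R_{j-1}=0$, then $g_j=0$ and (14) is trivial.

*Step 3: Columns remain comparable.* Let $u:\mathcal Z\to[0,1]$ be any function determined by the noisy evaluations. We claim that, for each column $l$,
$$\Pr\big[\hat P_lu>3\hat P_0u+10\ell/s\big]\le4(0.8)^\ell. \tag{15}$$
The case $l=0$ is trivial. For $l\ge1$, condition on the other columns and on the unordered pairs $\{z_{r,0},z_{r,l}\}$. The orders within these pairs are independent fair bits.

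Changing at most $\ell$ rows moves the mean of each evaluation by at most $14\ell/s$, where answers are first divided by $m$. By (4), the log-likelihood ratio $Y$ of the two sequences of evaluations satisfies $\mathbb Ee^{xY}\le e^{x(x+1)/(8\ell^2)}$ for $x\ge0$. Taking $x=2\ell^2$ gives $\Pr[Y>1]\le e^{-\ell^2}\le(2s)^{-\ell}$. Thus every $[0,1]$-valued function $T$ of the evaluations satisfies
$$\mathbb ET\le e\,\mathbb E'T+(2s)^{-\ell}, \tag{16}$$
where $\mathbb E'$ refers to the changed table.

Put $U=s\hat P_lu$ and $W=s(\hat P_l+\hat P_0)u$. Given $u$, the value $W$ does not depend on the bits. Expand $\mathbb 1\{W\ge10\ell\}(U/W)^\ell$ into $s^\ell$ terms indexed by $\ell$-tuples of rows. For each term, apply (16) to the run in which the bits of those rows are redrawn. The output of that run has the original marginal law and is independent of the original bits of those rows. Summing the terms gives
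$$\mathbb E\big[\mathbb 1\{W\ge10\ell\}(U/W)^\ell\big]\le e\,\mathbb E\big[\mathbb 1\{W\ge10\ell\}(U^*/W)^\ell\big]+2^{-\ell},$$
where $U^*$ is computed with fresh bits.

Given $u$, the variable $U^*$ is a sum of independent $[0,1]$-valued terms and has mean $W/2$. Separating repeated from new indices gives $\mathbb E(U^*)^{a+1}\le(W/2+a)\,\mathbb E(U^*)^a$. Hence $\mathbb E(U^*)^\ell\le(W/2+\ell)^\ell$, and the last display is at most $4(0.6)^\ell$. The event in (15) implies $W\ge10\ell$ and $U>3W/4$. Markov's inequality now proves (15).

Apply (15) to $u=\Psi(g_j)/(6N_j\eta)$, taking $u=0$ if $N_j=0$. With probability at least $1-\beta$, for all $j$ and both $l\in\{j-1,j\}$,
$$\hat P_l\Psi(g_j)\le3\hat P_0\Psi(g_j)+60N_j\eta\ell/s. \tag{17}$$

*Step 4: The last column stays fresh.* Combining (13), (14) and (17) gives
$$N_j\eta^2/2\le20N_j\eta\ell/s+12R_{j-1}\ell/s.$$
By (4), $\eta\ge80\ell/s$ and $\eta^2\ge192\ell/s$. Therefore $R_j-R_{j+1}=N_j\le R_{j-1}/4$. Starting from $R_{m+1}=0$, backward induction yields $R_j\le R_{j-1}/2$ for $1\le j\le m$.

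Since $R_0\le k+R_1$, we get $R_1\le k$, so the cell does not abort. Moreover $R_m\le2^{1-m}k<1$. The run therefore equals its replay from columns $0,\dots,m-1$ with an empty log.

The models in that replay are independent of column $m$. By Hoeffding's inequality, with probability at least $1-\beta$ they all satisfy $|\hat P_m\phi_t-P\phi_t|\le\sqrt{\ell/s}$. When an answer is released, $|d_j(\phi_t)|\le3\eta$ for every $j$. By (3), its error is at most $4m\eta+1/s+\sqrt{\ell/s}\le5m\eta$. ∎

*Proof of Theorem 2.* In the fresh mode, $\phi_t$ is independent of the at least $nK/(2k)$ samples used to score it. Hoeffding's inequality and a union bound give error at most $\sqrt{k\ln(6k)/(nK)}+1/(nK)$ with probability at least $2/3$. This suffices when $\kappa=k$ or $k\le5$.

In the perturbed mode, apply Markov's inequality to Lemma 2.

In the reusable mode, Lemma 3 holds for all cells with probability at least $1-4J\beta=2/3$. The cell distributions average to $\bar P$, so the error is at most $5m\eta$. We have $m,\ell=O(\Lambda)$, $s\ge nK/(2J(m+1))$ and $k\le nK/J$. Substituting in (4) gives $5m\eta=O(\Lambda^5\sqrt{J/(nK)})$. ∎

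### C. Consequences for Swarm Learning

Theorems 1 and 2, together with $\varepsilon_{\rm best}\le2\varepsilon_{\rm score}$, give the main result.

**Corollary 1 (Minimax rate).** For $2\le k\le n$,
$$\frac{c_1}{\Lambda}\sqrt{\frac{\kappa}{nK}}\le\varepsilon_{\rm best}\le2\varepsilon_{\rm score}\le2C_1\Lambda^5\sqrt{\frac{\kappa}{nK}}.$$

The global counterpart of the CD-DSL mixing rule gives model $r\le t$ a weight proportional to $\exp(-F(\phi_r)/\tau)$, where $\tau>0$ is the temperature.

**Corollary 2 (Lowest usable temperature).**

(i) Let $2\le k\le n$, and let $\varepsilon$ be the right side of (11). With probability at least $2/3$, the weights computed from the PGE scores are all within factors $e^{\pm2\varepsilon/\tau}$ of the global Gibbs weights.

(ii) Let $k\ge2$. Suppose a protocol outputs weights within expected total variation $1/6$ of the global Gibbs weights, at every step and for all admissible instances and generators. Then
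$$\tau\ge\frac{c_1}{\Lambda\ln(6k)}\sqrt{\frac{\kappa}{nK}}.$$

*Proof.* For (i), each numerator and the normalizing sum change by a factor of at most $e^{\varepsilon/\tau}$. For (ii), the models whose risk exceeds the minimum by more than $\tau\ln(6k)$ have total Gibbs weight at most $1/6$. Sampling from the output weights therefore tracks the global best with error $\tau\ln(6k)$. Apply Theorem 1. ∎

**Remark.** The impostors in Theorem 1 are built from public messages alone. The only other models are a constant baseline and the population-optimal model $\phi_{\boldsymbol\theta}$, neither of which depends on the validation samples.

## IV. Comparison of Regimes

Table I expresses Corollary 1 as an effective validation size $\varepsilon^{-2}$. Its entries follow from the theorems, and no simulations are reported.

**Table I. Effective validation size for $2\le k\le n$, up to polylogarithmic factors**

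| Architecture | Data | Effective size |
|---|---|---|
| Server ($J=1$) | any $h$ | $nK$ |
| Serverless ($J=K$) | IID | $n\max\{1,K/\sqrt k\}$ |
| Serverless ($J=K$) | index $h$ | $n\max\{1,K/\min(k,\sqrt{hk})\}$ |
| Serverless ($J=K$) | unrestricted | $n\max\{1,K/k\}$ |

Up to logarithmic factors, heterogeneity costs a server nothing, but it determines how quickly a swarm loses the precision of its pooled data. With IID data, the error reaches the single-device order $n^{-1/2}$ after about $K^2$ models. With unrestricted heterogeneity it does so after about $K$ models, and until then fresh blocks are essentially optimal. Grouping devices into trusted cells improves the rate only when there are fewer than about $\min\{k,\sqrt{hk}\}$ cells.

The results have three limitations.

1. For $k>n$, Theorem 1 still applies, but we prove no matching upper bound. The constants and logarithmic factors are not optimized.
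2. The lower bound is a worst case over generators. It does not assert that the iterates of CD-DSL attain that worst case.
3. The model is information-theoretic. Secret keys, unobserved links between cells, and cryptography against a bounded generator fall outside it.

## V. Conclusion

This paper quantifies the loss of global evaluation in serverless swarm learning. With public links, bounded losses, a worst-case generator and $2\le k\le n$, the optimal error for scoring models or tracking the global best is $\sqrt{\min\{k,\sqrt{hk},J\}/(nK)}$ up to polylogarithmic factors. Extra communication cannot remove the loss, because devices that check a model in public must reveal information about the data needed for later checks. The optimal rate for $k>n$ remains open.
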